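\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{\indent\sc Theorem}
\newtheorem{lemma}{\indent\sc Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\wh}{\widehat}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{\bf A Short Proof of Asymptotic Normality\\ for Penalized Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
Summary
\end{center}
Penalized Q-learning was introduced by Song, Wang, Zeng and Kosorok to obtain normal limits in dynamic treatment regimes when some patients are unaffected by the last treatment. Their main theorem, the asymptotic normality of the first-stage estimator, rests on separate theorems for consistency, individual selection and the second-stage limit. We derive these three results from one elementary inequality, after which the main theorem follows from the least squares formula. The penalty need not be convex or differentiable, and it may depend on the data. The original statement is not correct exactly as printed: its two penalty conditions and its limiting covariance need amendment. We prove the amended theorem and show by examples that each amendment is needed.

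\medskip
\noindent{\bf Keywords:} Dynamic treatment regime; exact penalization; individual selection; non-regularity; oracle property; Q-learning.

\section{Introduction}

A dynamic treatment regime chooses each of a patient's treatments from the history available at the time (Murphy, 2003). Q-learning estimates such a regime by a backward sequence of regressions, in which the maximized fit at one stage supplies the response for the stage before. Maximization is not smooth. When two treatments are tied for a positive fraction of patients, the earlier estimators are in general not asymptotically normal (Robins, 2004).

Moodie and Richardson (2010) and Chakraborty et al.\ (2010) addressed this difficulty by thresholding the fitted treatment effects. Song et al.\ (2011, 2015) placed a penalty on each patient's effect inside the regression, a method they called penalized Q-learning (PQ-learning). Their main result, Theorem 4, gives the first-stage estimator a normal limit even in the presence of ties. All our references to their statements are to the 2011 version.

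In this paper, we give a short proof of that theorem and of the three theorems leading to it. The approach has three advantages.

First, one comparison does all the work at the penalized stage. We show that the criterion decreases when a point is projected onto a small disc around the oracle estimate. That the disc contains a minimizer gives existence, selection and the limit law at once.

Second, the proof uses only bounds on difference quotients of the penalty. It therefore treats SCAD and the adaptive lasso together. Linear dependence among the penalized contrasts, which occurs whenever there are more patient types than coefficients, needs no special handling.

Third, the proof identifies the limiting covariance. The printed covariance is that of an unconstrained second-stage fit, which is incompatible with exact selection. We keep the estimator and the form of the limit, but correct this covariance and the two penalty conditions.

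Section 2 recalls the procedure and earlier methods of proof. Section 3 states the conditions and results, including versions for smooth Q-functions and for several stages. Section 4 shows why the amendments are needed, and Section 5 concludes. The Appendix contains the proofs, which use only standard limit theorems.

\section{Statistical Problems in Penalized Q-Learning}

\subsection{PQ-Learning Procedure}

Each of $n$ patients has states $S_t$, treatments $A_t\in\{-1,1\}$ and rewards $R_t$ at stages $t=1,2$. For feature vectors $S_{t1}$ and $S_{t2}$ of $S_t$, the working models are
\begin{equation}\label{model}
Q_t=\beta_t^TS_{t1}+(\psi_t^TS_{t2})A_t=Z_t^T\theta_t,\qquad
\theta_t=(\beta_t^T,\psi_t^T)^T,\quad Z_t=(S_{t1}^T,A_tS_{t2}^T)^T .
\end{equation}
With $\theta_{t0}$ denoting the true values, the responses and residuals are
\[
Y_2=R_2,\qquad Y_1=R_1+\beta_{20}^TS_{21}+|\psi_{20}^TS_{22}|,\qquad e_t=Y_t-Z_t^T\theta_{t0}.
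\]
As in Song et al., $S_{22}$ takes finitely many values $T_1,\ldots,T_K$, ordered so that $\psi_{20}^TT_k\ne0$ exactly when $k\le K_1$. Let $n_k$ be the number of patients with $S_{22}=T_k$, and let $\Pn$ denote the sample average. The procedure has three steps.
\begin{enumerate}
\item[Step 1.] Compute a local minimizer $\wh\theta_2$ of
\[
W_2(\theta_2)=\sum_{i=1}^n(Y_{2i}-Z_{2i}^T\theta_2)^2+\sum_{k=1}^Kn_k\,p_{nk}(|\psi_2^TT_k|).
\]
\item[Step 2.] Form the pseudo-outcome $\wh Y_1=R_1+\wh\beta_2^TS_{21}+|\wh\psi_2^TS_{22}|$.
\item[Step 3.] Set $\wh\theta_1=(\Pn Z_1Z_1^T)^{-1}\Pn Z_1\wh Y_1$.
\end{enumerate}
Song et al.\ write $p_{\lambda_n}$ for the penalty. We allow $p_{nk}:[0,\infty)\to\mathbb R$ to depend on $k$ and on the data, as their adaptive lasso does.

\subsection{Non-regularity Problem}

Put $d_k=(0^T,T_k^T)^T$, so that $d_k^T\theta_2=\psi_2^TT_k$, and define the subspace
\[
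V=\{u:\ d_k^Tu=0\ \mbox{ for all } k>K_1\}.
\]
It contains $\theta_{20}$. The pseudo-outcome has kinks at $\theta_{20}$ in directions that leave $V$, but along $V$ it is locally linear. The task is therefore to show that $\wh\theta_2$ falls in $V$ and is asymptotically linear. The benchmark is the oracle estimator, which is least squares restricted to $V$.

\subsection{Review of Existing Approaches}

The theorems of Song et al.\ follow the plan of Fan and Li (2001). In that plan, one bounds the criterion on a sphere to obtain a rate, studies the signs of its partial derivatives to obtain exact zeros, and expands the score equations to obtain the limit. For convex criteria, Knight and Fu (2000) and Zou (2006) pass to the limit of the rescaled criterion; exact selection then takes a further argument from the optimality conditions. Lee et al.\ (2015) treat convex penalties by constructing a dual certificate. Fan et al.\ (2014) give deterministic conditions for recovering the oracle estimator with coordinatewise penalties that are flat away from zero. Within Q-learning, Goldberg et al.\ (2013) developed an adaptive version of PQ-learning, and Cheng et al.\ (2026) obtained a recursive oracle property for high-dimensional coefficient selection.

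We borrow from several sources. The rescaling is that of Knight and Fu. Comparing a point with its projection on the true model is the idea of Lemma 1 of Fan and Li, and is an instance of exact penalization (Clarke, 1983). Locating a minimizer by comparison with a quadratic is familiar from Hjort and Pollard (1993). The linearization of the pseudo-outcome is due to Song et al. Our contribution is to project onto a small disc within the true model, which merges the three second-stage arguments into one.

\section{Inference Based on a Single Inequality}

\subsection{Conditions on the Penalty}

The penalty should be nearly flat at the nonzero effects and steep at zero. We require the following for every $M>0$, with limits in probability.
\begin{itemize}
\item[A1$'$.] For $k\le K_1$, the Lipschitz constant of $p_{nk}$ on $\{x\ge 0:\ |x-|\psi_{20}^TT_k||\le Mn^{-1/2}\}$ is $o_P(n^{-1/2})$.
\item[A2$'$.] For $k>K_1$, $\ \sqrt n\,\inf_{0<x\le Mn^{-1/2}}\{p_{nk}(x)-p_{nk}(0)\}/x\to\infty$.
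\end{itemize}
To cover all root-$n$ consistent local minimizers, we use a stronger form of A2$'$.
\begin{itemize}
\item[A2$''$.] For $k>K_1$, $\ \sqrt n\,\inf_{0\le y<x\le Mn^{-1/2}}\{p_{nk}(x)-p_{nk}(y)\}/(x-y)\to\infty$.
\end{itemize}

Condition A1 of Song et al.\ asks that $\sqrt n\,p_{\lambda_n}$, $\sqrt n\,p'_{\lambda_n}$ and $p''_{\lambda_n}$ tend to zero at each fixed $x>0$. It implies A1$'$ if the last limit is locally uniform, by the mean value theorem. It also implies A1$'$ for every nondecreasing concave penalty, since the slopes near $x$ then lie between $0$ and $p'_{\lambda_n}(x/2)$.

Their condition A2 is printed as $\inf_{|x|\le Mn^{-1/2}}p_{\lambda_n}(|x|)\to\infty$. No penalty vanishing at zero satisfies this, so it excludes both of their examples. There are two natural repairs, and we cover both. One is to keep $p_{\lambda_n}(0)=0$ and omit the origin from the infimum, which implies A2$'$. The other is to read $\sqrt n\,p'_{\lambda_n}$ for $p_{\lambda_n}$, as in Johnson et al.\ (2008), which implies A2$''$ for a continuous penalty.

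The SCAD penalty has slope $\lambda_n$ on $(0,\lambda_n)$ and is constant beyond a fixed multiple of $\lambda_n$. It satisfies A1$'$ and A2$''$ if $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. The adaptive lasso has constant slope $\lambda_n/|\widetilde\psi_2^TT_k|^\alpha$, where $\alpha>0$ and $\widetilde\psi_2$ is root-$n$ consistent; a zero denominator is replaced by $n^{-\alpha}$. It satisfies both conditions if $\sqrt n\lambda_n\to0$ and $n^{(1+\alpha)/2}\lambda_n\to\infty$. In that case $W_2$ is strictly convex for a full-rank design, so a local minimizer is the global one.

\subsection{Asymptotic Results}

The conditions on the data are those of Song et al., with the sampling and moment assumptions needed for a normal limit made explicit.
\begin{itemize}
\item[B1.] The trajectories are independent and identically distributed. For $t=1,2$, the variables $Y_t$, $Z_t$ and $Z_te_t$ are square integrable, and $\theta_{t0}$ minimizes $E(Y_t-Z_t^T\theta_t)^2$.
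\item[B2.] The matrices $J_t=EZ_tZ_t^T$ are positive definite.
\item[B3.] The vectors $T_1,\ldots,T_K$ form the support of $S_{22}$, so each has positive probability.
\end{itemize}
Condition B1 gives $EZ_te_t=0$; the models need not be correctly specified. Independence is used only for convergence of sample averages and for a joint central limit theorem for $\sqrt n\,\Pn(Z_1e_1,Z_2e_2)$, so other sampling schemes with these properties are also covered.

We begin with existence and consistency.

\begin{theorem}
Under A1$'$, A2$'$ and B1--B3, there is an estimator $\wh\theta_2$ that is a local minimizer of $W_2$ with probability tending to one and satisfies $\|\wh\theta_2-\theta_{20}\|=O_P(n^{-1/2})$.
\end{theorem}

Theorems 2--4 are under the same conditions and concern the estimator constructed in the proof of Theorem 1. If A2$''$ holds, they apply to \emph{every} estimator having the two properties in Theorem 1. Probabilities involving a choice of minimizer may be read as outer probabilities. The next result is the oracle property of individual selection.

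\begin{theorem}
With probability tending to one, $\wh\psi_2^TT_k=0$ for all $k>K_1$, and $\wh\psi_2^TT_k$ is nonzero with the sign of $\psi_{20}^TT_k$ for all $k\le K_1$.
\end{theorem}

Let the columns of $H$ be a basis of $V$, and put $\Gamma=H(H^TJ_2H)^{-1}H^T$, with $\Gamma=0$ if $V=\{0\}$. The second-stage estimator has the same expansion as the oracle estimator.

\begin{theorem}
We have $\sqrt n(\wh\theta_2-\theta_{20})=\sqrt n\,\Pn\Gamma Z_2e_2+o_P(1)$. Hence it converges in distribution to $N\{0,\Gamma E(e_2^2Z_2Z_2^T)\Gamma\}$.
\end{theorem}

We can now state the main theorem.

\begin{theorem}
Let $\bar S_2=(S_{21}^T,\ \sgn(\psi_{20}^TS_{22})S_{22}^T)^T$ and $C=EZ_1\bar S_2^T$. Then
\begin{equation}\label{main}
\sqrt n(\wh\theta_1-\theta_{10})=J_1^{-1}\sqrt n\,\Pn(Z_1e_1+C\Gamma Z_2e_2)+o_P(1)
\ \stackrel{d}{\longrightarrow}\ J_1^{-1}(G_1+CG_2),
\end{equation}
where $(G_1,G_2)$ is a centered normal vector with the covariance of $(Z_1e_1,\Gamma Z_2e_2)$.
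\end{theorem}

The value assigned to $\sgn(0)$ is immaterial, because $d_k^T\Gamma=0$ for $k>K_1$. If $e_2$ has mean zero given $(S_1,A_1,R_1,S_2,A_2)$, then $G_1$ and $G_2$ are independent. If it also has constant conditional variance $\sigma^2$, then $G_2\sim N(0,\sigma^2\Gamma)$.

Song et al.\ state the limit in the same form, with the Hessian $I_{10}=2J_1$ in place of $J_1$ and with $G_2\sim N(0,I_{20}^{-1})$, where $I_{20}=2J_2$. Their additional penalty terms, $\sqrt n\,{\bf b}$ and $\Sigma$, tend to zero under A1. After the factors of two are removed, their formula is the case $\sigma^2=1$, $K_1=K$ of ours. When some nonzero $T_k$ has no effect, their nonsingular covariance for $G_2$ contradicts Theorem 2.

\subsection{Generalization to Smooth Models and Several Stages}

Song et al.\ phrase condition B2 for smooth Q-functions, and this case is also covered. Let $Q_2=m(S_2;\theta_2)+(\psi_2^TS_{22})A_2$, and replace the term $\beta_2^TS_{21}$ by $m$ in $Y_1$ and $\wh Y_1$. Suppose that $m$ and $Q_1$ are twice continuously differentiable near the true values, and that they and these derivatives are bounded there by a square integrable variable $F$. Use $Q_t$ in the sums of squares and in B1, and redefine
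\begin{gather*}
Z_t=\nabla Q_t,\qquad e_t=Y_t-Q_t,\qquad J_t=E(Z_tZ_t^T-e_t\nabla^2Q_t),\\
\bar S_2=\nabla m+(0^T,\ \sgn(\psi_{20}^TS_{22})S_{22}^T)^T,
\end{gather*}
all at the true values. Then Theorems 1--4 remain valid. Here $\wh\theta_1$ is any root-$n$ consistent local minimizer of the first-stage sum of squares, and one exists. Theorems 1--3 do not need the special form of $Q_2$.

For $U$ linear stages, impose our conditions at each stage, with no penalty at the first. Define $\Gamma_t$ and $C_t=EZ_t\bar S_{t+1}^T$ as above, with $\Gamma_1=J_1^{-1}$. Then $\sqrt n(\wh\theta_t-\theta_{t0})=\sqrt n\,\Pn\phi_t+o_P(1)$, where
\begin{equation}\label{rec}
\phi_U=\Gamma_UZ_Ue_U,\qquad \phi_t=\Gamma_t(Z_te_t+C_t\phi_{t+1}).
\end{equation}

\section{Examples}

The following three settings show that the amendments are needed. They are not used in the proofs. Let $X$, $A_1$, $A_2$ and $\varepsilon$ be independent, with $X$ uniform on $\{0,1,2\}$, $A_t$ uniform on $\{-1,1\}$ and $\varepsilon\sim N(0,1)$. Take
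\[
S_{11}=S_{12}=S_{21}=1,\qquad S_{22}=(1,X)^T,\qquad R_1=-X,\qquad R_2=XA_2+\varepsilon .
\]
Then $\theta_{20}=(0,0,1)^T$, $Y_1=0$, $\theta_{10}=0$ and $G_1=0$. Write $\wh u=\sqrt n(\wh\theta_2-\theta_{20})$.

\medskip\noindent{\bf Setting 1: the covariance.} Use SCAD with $\lambda_n=n^{-1/3}$, which satisfies the printed A1 and also A2$''$. Here $J_1$ is the identity, $\Gamma=\mathrm{diag}(1,0,3/5)$, and the first row of $C$ is $(1,\{2+\sgn(0)\}/3,1)$. By Theorem 4, $\sqrt n\,\wh\beta_1$ has limiting variance $8/5$. The printed formula, with its convention $\sgn(0)=-1$, gives $2/9$. Removing the factors of two gives $16/9$, $29/18$ or $2$ according as $\sgn(0)$ is $-1$, $0$ or $1$. Thus the discrepancy is not one of normalization.

\medskip\noindent{\bf Setting 2: the printed A2.} Use $p_{\lambda_n}(x)=n\chi(n^{1/4}x)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. The printed A1 and A2 both hold. The penalty term is constant within a distance of order $n^{-1/4}$ from $\theta_{20}$. So any root-$n$ consistent local minimizer is ordinary least squares with probability tending to one, and
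\[
\sqrt n\,\wh\beta_1=\wh u_1+\tfrac23\wh u_2+\wh u_3+\tfrac13|\wh u_2|+o_P(1).
\]
As $\wh u$ has a nonsingular centered normal limit, the limit of $\sqrt n\,\wh\beta_1$ has positive mean. The printed Theorems 2 and 4 both fail.

\medskip\noindent{\bf Setting 3: the pointwise A1.} Now take $X\equiv1$ and $S_{22}=1$. To the penalty of Setting 1 add $2n^{-1}\eta\{\sqrt n(x-1)\}$, where $\eta\ge0$ is smooth, nonzero and supported in $[1,2]$, with $|\eta''|\le1/2$. The added term eventually vanishes near each fixed $x$, so the printed A1 still holds. The score equations show that $\wh u$ converges in distribution to $(\zeta_1,\zeta_2)$, where $\zeta_1$ and $\zeta_2+\eta'(\zeta_2)$ are independent standard normals. The distribution function of $\zeta_2$ is $\Phi\{x+\eta'(x)\}$. It agrees with $\Phi$ outside $[1,2]$ but not everywhere, so $\zeta_2$ is not normal. A sum of two independent variables is normal only if both are (Cram\'er, 1936). Hence the limit $\zeta_1+\zeta_2$ of $\sqrt n\,\wh\beta_1$ is not normal.

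\section{Discussion}

On the scale $n^{-1/2}$, the PQ-learning criterion is the sum of a squared distance, a term with small slope, and a term that rises steeply away from $V$. The asymptotic theory follows from this decomposition alone. In practice, standard errors should be based on the restricted inverse $\Gamma$ and the covariance in (\ref{main}).

Like those of Song et al., our results concern a fixed distribution and a finitely supported $S_{22}$. They do not give uniform coverage over treatment effects of order $n^{-1/2}$; see Laber et al.\ (2014) for inference in that setting.

\section*{Appendix}

\subsection*{A.1\quad The Comparison Inequality}

\begin{lemma}
Let $\Pi$ be the orthogonal projection onto a subspace $V$ of a finite-dimensional inner product space. Given a point $z$ and numbers $0\le\epsilon<\rho$, define the ball and the disc
\[
\cB=\{u:\|u-\Pi z\|\le\rho\},\qquad \cD=\{v\in V:\|v-\Pi z\|\le\epsilon\}.
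\]
Let $f(u)=\frac12\|u-z\|^2+r(u)+g(u-\Pi u)$, where $r$ is $\epsilon$-Lipschitz on $\cB$. Consider the condition
\begin{equation}\label{steep}
g(w)-g(sw)\ge(1-s)(\|z\|+\epsilon)\|w\|\qquad\mbox{for all } w\perp V \mbox{ with } \|w\|\le\rho .
\end{equation}
\begin{itemize}
\item[(i)] If (\ref{steep}) holds for $s=0$, then $f$ has a local minimizer in $\cD$.
\item[(ii)] If it holds for all $s\in[0,1)$, then every local minimizer of $f$ that lies in $\cB$ lies in $\cD$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $u\in\cB$, let $v$ be the point of $\cD$ nearest to $\Pi u$. Put $h=u-v$ and $w=u-\Pi u$, so that $\|w\|\le\rho$. Either $v=\Pi u$, or $v$ is the point at distance $\epsilon$ from $\Pi z$ on the ray towards $\Pi u$. In both cases $\langle\Pi u-v,v-\Pi z\rangle=\epsilon\|\Pi u-v\|$. Since $h=(\Pi u-v)+w$,
\[
\langle h,v-z\rangle=\epsilon\|\Pi u-v\|-\langle w,z\rangle\ \ge\ \epsilon\|h\|-(\|z\|+\epsilon)\|w\| .
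\]
The point $v+sh$ lies in $\cB$, and its component orthogonal to $V$ is $sw$. Expanding the squares and using (\ref{steep}), we get
\begin{align*}
f(u)-f(v+sh)&\ge\tfrac12(1-s^2)\|h\|^2+(1-s)\bigl\{\langle h,v-z\rangle-\epsilon\|h\|+(\|z\|+\epsilon)\|w\|\bigr\}\\
&\ge\tfrac12(1-s^2)\|h\|^2 .
\end{align*}
For (i), take $s=0$ to obtain $f(u)\ge f(v)$. The function $f$ is continuous on the compact set $\cD$, so it has a minimizer there. That point minimizes $f$ over $\cB$ and is interior to $\cB$. For (ii), note that $h\neq0$ if $u\notin\cD$, and let $s\uparrow1$.
\end{proof}

\subsection*{A.2\quad Proof of Theorems 1--3}

Use the inner product $\langle u,v\rangle=u^TJ_2v$, for which the projection onto $V$ is $\Pi=\Gamma J_2$. Put $\xi_n=\sqrt n\,\Pn Z_2e_2$ and $z=J_2^{-1}\xi_n$. Then $\Pi z=\Gamma\xi_n$, and $z=O_P(1)$ by the central limit theorem. Up to a term free of $u$, the function $\frac12W_2(\theta_{20}+n^{-1/2}u)$ is the $f$ of Lemma 1, with
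\begin{align*}
r(u)&=\tfrac12u^T(\Pn Z_2Z_2^T-J_2)u+\tfrac12\sum_{k\le K_1}n_k\,p_{nk}(|d_k^T\theta_{20}+n^{-1/2}d_k^Tu|),\\
g(w)&=\tfrac12\sum_{k>K_1}n_k\,p_{nk}(n^{-1/2}|d_k^Tw|).
\end{align*}

Take any radius $\rho\ge1$ with $\rho=O_P(1)$, so that $\sup_{\cB}\|u\|=O_P(1)$. The penalty conditions hold for each fixed $M$ and are monotone in $M$, so they also hold for $M=O_P(1)$. By the law of large numbers and A1$'$, the Lipschitz constant $\epsilon$ of $r$ on $\cB$ is $o_P(1)$. By A2$'$, there are $\omega_n\to\infty$ in probability such that, for $s=0$ and $\|w\|\le\rho$,
\[
g(w)-g(sw)\ge(1-s)\,\omega_n\sum_{k>K_1}\frac{n_k}{n}\,|d_k^Tw| .
\]
Under A2$''$ this holds for all $s\in[0,1)$ at once. Each $n_k/n$ has a positive limit. Moreover, $\sum_{k>K_1}|d_k^Tw|$ is a norm on the orthogonal complement of $V$, so it is at least a fixed positive multiple of $\|w\|$ there. Hence $\epsilon<\rho$ and (\ref{steep}) hold with probability tending to one.

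Part (i) of the lemma with $\rho=1$ now gives a local minimizer $\wh\theta_2=\theta_{20}+n^{-1/2}\wh u$ with $\wh u\in\cD$. Under A2$''$, part (ii) with $\rho=1+\|\wh u-\Pi z\|$ gives $\wh u\in\cD$ for any root-$n$ consistent local minimizer. In either case, with probability tending to one,
\begin{equation}\label{disc}
\wh u\in V\qquad\mbox{and}\qquad\|\wh u-\Gamma\xi_n\|\le\epsilon=o_P(1).
\end{equation}
The second statement gives Theorems 1 and 3. The first gives the zeros in Theorem 2, and the remaining signs follow from consistency. \qed

\subsection*{A.3\quad Proof of Theorem 4}

On the event of Theorem 2, every patient satisfies
\begin{equation}\label{lin}
|\wh\psi_2^TS_{22}|-|\psi_{20}^TS_{22}|=\sgn(\psi_{20}^TS_{22})\,(\wh\psi_2-\psi_{20})^TS_{22}.
\end{equation}
Thus $\wh Y_1=Z_1^T\theta_{10}+e_1+n^{-1/2}\bar S_2^T\wh u$ exactly, and Step 3 becomes
\[
\sqrt n(\wh\theta_1-\theta_{10})=(\Pn Z_1Z_1^T)^{-1}\bigl\{\sqrt n\,\Pn Z_1e_1+(\Pn Z_1\bar S_2^T)\,\wh u\bigr\}.
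\]
The two sample matrices converge to $J_1$ and $C$. Substituting (\ref{disc}) and applying the central limit theorem gives (\ref{main}). \qed

\subsection*{A.4\quad Proofs for Section 3.3}

{\it Smooth models.} Differentiating under the expectation in B1 gives $EZ_te_t=0$. The Hessian of $\frac12(Y_t-Q_t)^2$ is continuous in $\theta_t$ and has an integrable envelope near $\theta_{t0}$. Its expected oscillation over a shrinking neighborhood therefore tends to zero, by dominated convergence. By Markov's inequality and the law of large numbers, the Hessian of
\[
L_t(u)=\tfrac12\sum_{i=1}^n\{Y_{ti}-Q_t(S_{ti},A_{ti};\theta_{t0}+n^{-1/2}u)\}^2
\]
converges in probability to $J_t$, uniformly on bounded sets. So, uniformly on such sets,
\[
\nabla L_t(u)=J_tu-\sqrt n\,\Pn Z_te_t+o_P(1).
\]
For $t=2$ this says that $L_2(u)-\frac12\|u-z\|^2$ has Lipschitz constant $o_P(1)$ on $\cB$. That is the only property of the loss used in Section A.2, so Theorems 1--3 follow.

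By (\ref{lin}) and Taylor's theorem, $\sqrt n(\wh Y_1-Y_1)$ differs from $\bar S_2^T\wh u$ by at most a constant times $n^{-1/2}\|\wh u\|^2F$. Replacing $Y_1$ by $\wh Y_1$ therefore changes $\nabla L_1(u)$ by
\[
-\Pn\bigl\{\nabla Q_1(\theta_{10}+n^{-1/2}u)\,\sqrt n(\wh Y_1-Y_1)\bigr\}=-C\wh u+o_P(1),
\]
uniformly on bounded sets. Here we used that $\nabla Q_1$ is Lipschitz with constant proportional to $F$, and that $\Pn F^2=O_P(1)$. Apply Lemma 1, with the radii chosen as in Section A.2, to the inner product given by $J_1$, with $V$ the whole space, $g=0$ and $z=J_1^{-1}(\sqrt n\,\Pn Z_1e_1+C\wh u)$. This gives the existence of $\wh\theta_1$ and (\ref{main}).

\medskip\noindent{\it Several stages.} The responses enter Section A.2 only through $\xi_n$, and (\ref{disc}) needs only $\xi_n=O_P(1)$. Suppose that Theorem 2 and the claimed expansion hold at stage $t+1$. By (\ref{lin}), the score at stage $t$ is
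\[
\xi_n=\sqrt n\,\Pn Z_t(\wh Y_t-Z_t^T\theta_{t0})=\sqrt n\,\Pn(Z_te_t+C_t\phi_{t+1})+o_P(1)=O_P(1).
\]
So (\ref{disc}) holds at stage $t$, and backward induction proves (\ref{rec}). \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chakraborty, B., Murphy, S. and Strecher, V. (2010). Inference for non-regular parameters in optimal dynamic treatment regimes. {\it Stat. Methods Med. Res.} {\bf 19}, 317--343.
\item Cheng, M., Chen, Z. and Wang, C. D. (2026). Deformed Q-learning for high-dimensional dynamic treatment regimes. arXiv:2611.00929.
\item Clarke, F. H. (1983). {\it Optimization and Nonsmooth Analysis}. Wiley, New York.
\item Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. {\it Math. Z.} {\bf 41}, 405--414.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} {\bf 96}, 1348--1360.
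\item Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. {\it Ann. Statist.} {\bf 42}, 819--849.
\item Goldberg, Y., Song, R. and Kosorok, M. R. (2013). Adaptive Q-learning. {\it IMS Collections} {\bf 9}, 150--162.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report; arXiv:1107.3806.
\item Johnson, B. A., Lin, D. Y. and Zeng, D. (2008). Penalized estimating functions and variable selection in semiparametric regression models. {\it J. Amer. Statist. Assoc.} {\bf 103}, 672--680.
\item Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. {\it Ann. Statist.} {\bf 28}, 1356--1378.
\item Laber, E. B., Lizotte, D. J., Qian, M., Pelham, W. E. and Murphy, S. A. (2014). Dynamic treatment regimes: technical challenges and applications. {\it Electron. J. Stat.} {\bf 8}, 1225--1272.
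\item Lee, J. D., Sun, Y. and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. {\it Electron. J. Stat.} {\bf 9}, 608--642.
\item Moodie, E. E. M. and Richardson, T. S. (2010). Estimating optimal dynamic regimes: correcting bias under the null. {\it Scand. J. Statist.} {\bf 37}, 126--146.
\item Murphy, S. A. (2003). Optimal dynamic treatment regimes. {\it J. R. Stat. Soc. Ser. B} {\bf 65}, 331--355.
\item Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In {\it Proceedings of the Second Seattle Symposium in Biostatistics}, 189--326. Springer, New York.
\item Song, R., Wang, W., Zeng, D. and Kosorok, M. R. (2011). Penalized Q-learning for dynamic treatment regimes. arXiv:1108.5338.
\item Song, R., Wang, W., Zeng, D. and Kosorok, M. R. (2015). Penalized Q-learning for dynamic treatment regimens. {\it Statist. Sinica} {\bf 25}, 901--920.
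\item Zou, H. (2006). The adaptive lasso and its oracle properties. {\it J. Amer. Statist. Assoc.} {\bf 101}, 1418--1429.
\end{list}

\end{document}
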